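# Approximating every robustness curve using the Kantorovich-Rubinstein loss with several hinges

Claude

*Autonomous unpublished manuscript*

## Abstract

A defense against adversarial attacks is judged by its error as a function of the attack radius. We ask which of these curves can be reached by minimizing a convex loss over classifiers with bounded 1-Lipschitz outputs. Take any distribution on a compact convex domain, any number of classes, any competing classifier, possibly randomized, and any $\eta>0$. We prove that finitely many hinges can be added to the Kantorovich-Rubinstein loss so that a minimizer has certified error at most twice the true error of the competitor, plus $\eta$, at all radii simultaneously. The hinge weights depend on the distribution and come from a fixed point argument.

We then determine the cost of simpler losses, ignoring errors below a level $a$. With $k$ hinges the worst-case factor is of order $a^{-1/(k+1)}$, hence $a^{-1/2}$ for the hinge-KR loss. With the best convex loss chosen from the target curve alone, it is of order $\log(1/a)/\log\log\log(1/a)$. Under the Small Set Expansion Hypothesis, improving on the factor two is NP-hard for deterministic classifiers, already with two classes and two radii.

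## 1 Introduction

The output of a 1-Lipschitz classifier certifies a radius within which no attack can change the prediction. Serrurier et al. [1] train such classifiers with the hinge-KR loss, which adds a hinge to the dual objective of optimal transport. They point out that the link between the margin of a hinge and the resulting robustness is unclear, and they evaluate their method by plotting accuracy against attack size. Their experiments suggest that one convex loss can compete with other defenses for small and large attacks together. Later works observed that varying the loss traces an accuracy-robustness front [2, 3]. Since the radii compete with each other [4, 5], there is no best curve. The question is whether convex 1-Lipschitz training comes close to *every* curve that some defense achieves.

Three lines of work are related to this question. The first computes the optimal error at one radius by optimal transport [6, 7, 8], and studies trade-offs for specific models such as Gaussian classes [9]. The second studies surrogate losses at one radius. No convex margin loss is consistent for adversarial training on all distributions [10, 11]; see [12] for risk bounds. For linear predictors, the approximation factor of convex losses diverges as the margin shrinks [13]. The third relates Lipschitz classification at one margin to vertex cover [14], where a factor two is classical [15]. To our knowledge, none of these results compares the whole curve of the minimizer of a convex loss with that of an arbitrary classifier.

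In this paper we show that, up to an arbitrarily small additive term, a factor two suffices for the whole curve. There is no loss in the radius and no dependence on the dimension or on the number of classes. The competitor is charged its true error and may use randomness hidden from the attacker. Our classifier is deterministic and is charged for every point that it fails to certify. The result needs several hinges and weights adapted to the distribution, and we find the exact order of what is lost without each of these. Like the theory in [1], it concerns minimization over the full Lipschitz class, and not the dynamics of network training.

The proofs compare the slopes of the loss rather than its values. The perturbation that we use is familiar from the theory of completely accretive operators [16]. Choosing weights by a fixed point goes back to welfare economics [17], and logarithmic factors of a similar nature appear in simultaneous optimization [18].

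The paper is organized as follows. Section 2 defines robustness curves and the classifiers under study. Section 3 states the main theorem, the sharp bounds for simpler losses, and the optimality of the factor two. Section 4 explains the role of the Lipschitz constraint, treats approximate minimizers, and gives a constructive version with a factor close to four. The proofs are in the appendix.

## 2 Robustness curves and Kantorovich-Rubinstein classifiers

Let $\Omega$ be a compact convex subset of $\mathbb R^d$, equipped with any norm. Fix $D>0$ with $D\ge\operatorname{diam}\Omega$. The pair $(X,Y)$ has an arbitrary law $P$ on $\Omega\times\{1,\dots,q\}$, where $q\geq2$.

A *classifier* is any map $p$ from $\Omega$ to the probability vectors on $\{1,\dots,q\}$. It is *deterministic* if its values are Dirac masses. Its *robustness curve* is
$$R_p(\epsilon)=\mathbb E\Big[\sup_{z\in\Omega,\ \|z-X\|<\epsilon}\big(1-p_Y(z)\big)\Big],\qquad 0<\epsilon\le D .$$
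The balls are open, so the integrand is lower semicontinuous in $X$, and $R_p$ is nondecreasing and left-continuous. The limit $R_p(0+)$ bounds the error without attack.

As in [1], we use one 1-Lipschitz output per class. Let $\mathcal F$ be the set of $f=(f_1,\dots,f_q)$ with each $f_k:\Omega\to[-D,D]$ 1-Lipschitz. The *margin* and the *certified curve* of $f$ are
$$u_f(x,y)=\tfrac12\Big(f_y(x)-\max_{k\ne y}f_k(x)\Big),\qquad C_f(\epsilon)=\mathbb P\big(u_f(X,Y)<\epsilon\big).$$
The margin is 1-Lipschitz in $x$, so $C_f$ bounds the robustness curve of the argmax classifier from above. For two classes we use the labels $\pm1$ and identify $f$ with the scalar function $(f_+-f_-)/2$. The margin is then $yf(x)$.

A *loss* is a convex nonincreasing function $\ell:\mathbb R\to\mathbb R$. Its *slope* is $w=-\ell'_+$, which is nonnegative, nonincreasing and right-continuous. A *minimizer of $\ell$* is a minimizer over $\mathcal F$ of
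$$\mathcal L_\ell(f)=\mathbb E\,\ell\big(u_f(X,Y)\big).$$
Minimizers exist by the Arzelà-Ascoli theorem.

For two balanced classes, $\ell(t)=-t$ gives the Kantorovich-Rubinstein (KR) objective and $\ell(t)=-t+\lambda(m-t)_+$ gives the hinge-KR loss, up to normalization. For more classes we apply the loss to the certified margin, whereas [1] sums one-versus-all losses.

Two points show that the radii compete. Give them different labels, masses $1-\delta$ and $\delta$, and distance $1$. A classifier with error $0$ at radius $1/2$ has error $1$ at all larger radii. A constant classifier has error $\delta$ at all radii. The loss must therefore depend on the curve that we want to match.

## 3 Multi-hinge regularized Kantorovich-Rubinstein classifier

### 3.1 Definitions and main theorem

Fix a 1-Lipschitz loss $\psi$, called the *base*. The main examples are the KR loss $\psi(t)=-t$ and the logistic loss $\psi(t)=\ln(1+e^{-t})$. We consider
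$$\ell(t)=\psi(t)+\sum_{k=1}^K\lambda_k\,(m_k-t)_+,\qquad \lambda_k\ge0,\quad m_k\in(0,D].\tag{1}$$

**Theorem 1 (All radii at once).** *Let $P$, the classifier $p$ and the base $\psi$ be arbitrary.*

*(i) For all $m_1,\dots,m_K\in(0,D]$ and $\Lambda>0$, there are weights $\lambda_k$ with sum $\Lambda$ and a minimizer $f$ of (1) such that*
$$C_f(m_k)\le 2R_p(m_k)+2/\Lambda\qquad\text{for all }k.$$

*(ii) For every $\eta\in(0,1)$, there are a loss (1) with $K\le\lceil4/\eta\rceil$ and a minimizer $f$ such that*
$$C_f(\epsilon)\le 2R_p(\epsilon)+\eta\qquad\text{for all }\epsilon\in(0,D].\tag{2}$$

*If $\psi$ is strictly convex, both conclusions hold for every minimizer of the chosen loss.*

The usual analysis of a surrogate compares its value at $f$ with its value at the competitor. This does not give (2). An error of the competitor at depth of order $D$ costs about $D/m$ in a hinge normalized at a small margin $m$. The following lemma counts such an error only once.

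**Lemma 1 (Comparison of slopes).** *For every classifier $p$, there is a random variable $V\in[-D,D]$, defined jointly with $(X,Y)$, with the following properties. First, $\mathbb P(V<\epsilon)=R_p(\epsilon)$ on $(0,D]$. Second, let $f$ minimize a loss with slope $w$, and put $U=u_f(X,Y)$. Then for all $\Delta\ge0$,*
$$\mathbb E\big[w(U)\,\mathbf 1_{V>U+\Delta}\big]\le\mathbb E\,w(V+\Delta).\tag{3}$$
*In particular,*
$$\mathbb E\,w(U)\le2\,\mathbb E\,w(V).\tag{4}$$

For $\psi=0$, inequality (4) reads
$$\sum_k\lambda_kC_f(m_k)\le2\sum_k\lambda_kR_p(m_k).\tag{5}$$
This links the loss to robustness: the second derivative of the loss acts as a weighting of the attack radii. Theorem 1 selects weights for which the bound holds term by term.

### 3.2 Number of hinges

One hinge is not enough for Theorem 1. We measure the gap by a multiplicative factor, ignoring errors below a level $a$.

**Theorem 2 (Number of hinges).** *Let $\psi(t)=-t$, $k\ge1$, $0<a\le2^{-(k+1)}$ and $B=a^{-1/(k+1)}$.*

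*(i) For all $P$ and $p$, some loss (1) with at most $k$ hinges has a minimizer with $C_f\le3B\max(R_p,a)$ on $(0,D]$.*

*(ii) There are two balanced classes on an interval and a deterministic classifier $p$ with the following property. For every loss (1) with at most $k$ hinges and every minimizer $f$, some $\epsilon\in(0,D]$ satisfies*
$$C_f(\epsilon/2)\ge\frac{B}{12}\max\big(R_p(\epsilon),a\big).$$

Thus the hinge-KR loss can miss a curve by a factor of order $a^{-1/2}$. This happens even when $\lambda$ and $m$ are tuned for the distribution and the radius is halved. For a constant factor, a number of hinges of order $\log(1/a)$ is necessary and sufficient.

### 3.3 Losses chosen before seeing the data

A *target curve* of level $a\in(0,1)$ is a nondecreasing left-continuous function $G:(0,D]\to[a,1]$. A loss is *$\gamma$-competitive for $G$* if, for all $\Omega$, $q$ and $P$ such that some classifier has $R_p\le G$, every minimizer has $C_f\le\gamma G$. Put
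$$\Gamma(a)=\sup_{G\text{ of level }a}\ \inf\{\gamma:\text{some loss is $\gamma$-competitive for }G\}.$$
All convex nonincreasing losses are allowed here.

**Theorem 3 (Losses fixed in advance).**

*(i) The loss with slope $w(t)=1/G\big(\max(t,0)+\big)$ for $t<D$, and $w(t)=0$ for $t\ge D$, is $\big(2+\ln(1/a)\big)$-competitive for $G$.*

*(ii) As $a\to0$,*
$$\Gamma(a)=\Theta\!\left(\frac{\ln(1/a)}{\ln\ln\ln(1/a)}\right).$$
*The lower bound already holds for two classes on an interval, with threshold classifiers as competitors.*

Part (i) is a simple design rule: the slope of the loss at margin $t$ should be the inverse of the error allowed at radius $t$. Part (ii) shows that this rule can be improved only slightly. In particular, a constant factor requires the loss to depend on the distribution.

### 3.4 Optimality of the factor two

No deterministic method can replace $2$ in (2) by a smaller constant for all $q$. This follows from a standard example. Put $q$ equal masses with distinct labels at the vertices $e_1,\dots,e_q$ of the Euclidean simplex, and take $\epsilon=3/4$. Any two attack balls meet, and no three do. A deterministic classifier has error at least $1-1/q$. Drawing the label uniformly among the balls that contain the input gives error $1/2$.

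For strictly convex losses, the constant is already optimal with two classes. Put mass $1/2$ on $(s,+1)$ and on $(-s,-1)$. Every minimizer gives both points margin $s$, so $C_f=1$ on $(s,D]$. A constant classifier has error $1/2$.

There is also a computational obstruction. With two classes and one radius, the optimal error on a finite sample is computable in polynomial time [6]. This changes with two radii.

**Theorem 4 (Two radii).** *Assume the Small Set Expansion Hypothesis and fix $\eta\in(0,1)$. Consider as input a finitely supported distribution with two classes in a Euclidean space of arbitrary dimension, radii $\epsilon_1,\epsilon_2$, and targets $G_1,G_2$. It is NP-hard to distinguish the following cases:*

- *some deterministic classifier has $R_p(\epsilon_i)\le G_i$ for $i=1,2$;*
- *every deterministic classifier has $R_p(\epsilon_i)>(2-\eta)G_i$ for some $i$.*

This threshold is exact. Introduce a variable in $[0,1]$ for each example and each radius. Require two variables to sum to at least $1$ when their balls meet and their labels differ, and bound the mean at radius $\epsilon_i$ by $G_i$. Keeping the balls whose variable is below $1/2$ gives a factor two, as in vertex cover rounding [15]. Theorem 1 says that the minimizer of an ordinary margin loss reaches this factor, up to the additive term, with no auxiliary variables and no rounding.

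## 4 Architecture

### 4.1 The role of the 1-Lipschitz constraint

Theorem 1 rests on inequality (4). On a finite input space, this inequality characterizes constraints of Lipschitz type.

Let $S$ be finite, and let $\mathcal H\subset\mathbb R^S$ be a class of binary score functions. We say that $\mathcal H$ *has ratio $c$* if
$$\mathbb E\,w(Yf(X))\le c\,\mathbb E\,w(Yg(X))$$
for every law on $S\times\{\pm1\}$, every loss $\ell$ with slope $w$, every minimizer $f$ of $\mathbb E\,\ell(Yf(X))$ over $\mathcal H$, and every $g\in\mathcal H$.

**Theorem 5 (Necessity of the constraint).** *Let $\mathcal H$ be closed and convex, with nonempty interior, and invariant under the addition of constants. Then $\mathcal H$ has some ratio $c<3$ if and only if*
$$\mathcal H=\{f:\ f(x)-f(z)\le d(x,z)\ \text{ for all }x\ne z\}$$
*for some $d:S\times S\to\mathbb R\cup\{+\infty\}$. In that case it has ratio $2$.*

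### 4.2 Approximate minimizers and computation of the weights

**Proposition 1 (Approximate minimizers).** *Let $\psi$ be strictly convex and let $\ell$ be the loss given by Theorem 1(ii). For every $t>0$ there is $\delta>0$ such that every $f\in\mathcal F$ with $\mathcal L_\ell(f)\le\min\mathcal L_\ell+\delta$ satisfies*
$$C_f(\epsilon-t)\le2R_p(\epsilon)+\eta\qquad\text{for all }\epsilon\in(t,D].$$

This applies to any family of networks that is dense in $\mathcal F$. For $\ell_p$ norms, one can take one norm-constrained GroupSort network per class [19], truncated at $\pm D$; see [20] for spectral normalization. Since $\mathcal F$ is compact, the uniform law of large numbers shows that it also applies, almost surely, to the empirical minimizers of $\ell$ for large samples. We give no bound on the size of the network or of the sample.

The proof of Theorem 1 does not provide an efficient way to find the weights. At the price of a second factor two, multiplicative updates in the style of [21] suffice.

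**Proposition 2 (Constructive version).** *Let $K\ge2$, $\eta\in(0,1]$, radii $m_k\in(0,D]$ and targets $G_k>0$ be given. Suppose that some unknown classifier has $R_p(m_k)\le G_k$ for all $k$. Then $O(\eta^{-2}K\ln K)$ exact minimizations of sums of hinges, with evaluation of their certified errors, followed by a pointwise weighted median, produce $f\in\mathcal F$ with*
$$C_f(m_k)\le4(1+2\eta)G_k\qquad\text{for all }k.$$

## 5 Conclusion and future works

Over the full 1-Lipschitz class, convex training reaches every robustness curve within a factor two and an arbitrarily small additive term. For many classes, determinism alone already costs this factor. Convexity, the Lipschitz constraint and certification therefore add nothing to the worst case. The hinge-KR loss becomes sufficient for this purpose once it has several hinges with tuned weights.

Two questions remain open. The first is whether the weights of Theorem 1 can be computed in polynomial time. The second is how much of the guarantee survives for orthogonal networks of a fixed size. We have not tested the multi-hinge loss experimentally.

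## A Theorem proofs

### A.1 Proof of Lemma 1

**Step 1 (The set of margins).** Let $\mathcal M$ be the convex set of functions $u:\Omega\times\{1,\dots,q\}\to[-D,D]$ that are 1-Lipschitz in $x$ and satisfy
$$u(x,k)+u(x,j)\le0\qquad\text{for }k\ne j.$$
Every $u_f$ belongs to $\mathcal M$, because $u_f(\cdot,k)\le(f_k-f_j)/2$. Conversely, if $u\in\mathcal M$ and $f_k=u(\cdot,k)$, then $f\in\mathcal F$ and $u_f\ge u$. Losses are nonincreasing, so the margin of a minimizer minimizes $\mathbb E\,\ell(u(X,Y))$ over $\mathcal M$.

**Step 2 (The variable $V$).** For $A\subset\Omega$ put
$$s_A(x)=\min\big(D,\operatorname{dist}(x,\Omega\setminus A)\big)-\min\big(D,\operatorname{dist}(x,A)\big),$$
with $\operatorname{dist}(x,\emptyset)=\infty$. This function is 1-Lipschitz on $A$ and on its complement. If $x\in A$ and $z\notin A$, the segment $[x,z]$ contains a point in the closure of both sets, so $0\le s_A(x)-s_A(z)\le\|x-z\|$. Thus $s_A$ is 1-Lipschitz on $\Omega$. It increases with $A$, and $s_{\Omega\setminus A}=-s_A$. Hence $s_A+s_{A'}\le0$ when $A$ and $A'$ are disjoint.

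For $\theta\in(0,1)$ define $v_\theta(\cdot,k)=s_{\{p_k>\theta\}}$. This is continuous in $x$ and monotone in $\theta$, hence jointly measurable. For $k\ne j$ the sets $\{p_k>\theta\}$ and $\{p_j>1-\theta\}$ are disjoint, so
$$v_\theta(x,k)+v_{1-\theta}(x,j)\le0.\tag{6}$$

Let $\Theta$ be uniform on $(0,1)$ and independent of $(X,Y)$, and put $V=v_\Theta(X,Y)$. For $0<\epsilon\le D$, we have $v_\theta(x,y)<\epsilon$ exactly when some $z\in\Omega$ with $\|z-x\|<\epsilon$ has $p_y(z)\le\theta$. The set of such $\theta$ has measure $\sup_{\|z-x\|<\epsilon}(1-p_y(z))$. Therefore $\mathbb P(V<\epsilon)=R_p(\epsilon)$.

**Step 3 (An admissible perturbation).** For $t>0$ let
$$\varphi(r)=\operatorname{sign}(r)\min\big(t,(|r|-\Delta)_+\big),\qquad M(b,c)=b+\varphi(c-b).$$
The function $\varphi$ is odd, nondecreasing and 1-Lipschitz. So $M$ is nondecreasing in each argument, lies between its arguments, and satisfies
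$$M(b+r,c+r)=M(b,c)+r,\qquad M(-b,-c)=-M(b,c).$$
It follows that $M(u_f,v_\theta)$ is 1-Lipschitz in $x$, with values in $[-D,D]$. By (6), for $k\ne j$,
$$M\big(u_f(x,k),v_\theta(x,k)\big)\le-M\big(u_f(x,j),v_{1-\theta}(x,j)\big).$$
Integrating in $\theta$ shows that $\tilde u=\int_0^1M(u_f,v_\theta)\,d\theta$ belongs to $\mathcal M$. Step 1 and Jensen's inequality give
$$\mathbb E\,\ell(U)\le\mathbb E\,\ell(\tilde u(X,Y))\le\mathbb E\,\ell(M(U,V)).\tag{7}$$

**Step 4 (Slopes).** We bound $\ell(U)-\ell(M(U,V))=\int_U^{M(U,V)}w$ from below.

- If $V\ge U+\Delta+t$, then $M=U+t$, and the integral is at least $t\,w(U+t)$.
- If $V<U-\Delta$, then $\max(U-t,V+\Delta)=M\le U$, and the integral is at least $-t\,w(V+\Delta)$.
- Otherwise $M\ge U$, and the integral is nonnegative.

By (7),
$$\mathbb E\big[w(U+t)\mathbf 1_{V\ge U+\Delta+t}\big]\le\mathbb E\,w(V+\Delta).$$
Let $t\downarrow0$. Right-continuity of $w$ and monotone convergence give (3). Finally, $w(U)\le w(V)$ on $\{V\le U\}$. Adding this to (3) with $\Delta=0$ gives (4). ∎

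### A.2 Proof of Theorem 1

We use two elementary facts. If losses converge uniformly on $[-D,D]$, their minimizers have a subsequence that converges uniformly to a minimizer of the limit. And if $f_n\to f$ uniformly, then $C_f(m)\le\liminf C_{f_n}(m)$ by Fatou's lemma.

**Step 1 (Strictly convex base).** Let $\Sigma=\{\lambda\in\mathbb R_+^K:\sum\lambda_k=\Lambda\}$. For $\lambda\in\Sigma$, strict convexity and the convexity of $\mathcal M$ imply that all minimizers of (1) have the same margin $P$-almost surely. Denote their common certified curve by $C^\lambda$. By the two facts above, the sets
$$A_k=\{\lambda\in\Sigma:\ C^\lambda(m_k)\le2R_p(m_k)+2/\Lambda\}$$
are closed.

The slope of (1) is $w_\psi(t)+\sum_k\lambda_k\mathbf 1_{t<m_k}$, with $0\le w_\psi\le1$. Hence (4) gives
$$\sum_k\lambda_k\Big(C^\lambda(m_k)-2R_p(m_k)-2/\Lambda\Big)\le0.$$
So each $\lambda\in\Sigma$ belongs to some $A_k$ with $\lambda_k>0$. The Knaster-Kuratowski-Mazurkiewicz lemma [22] states that closed subsets $A_1,\dots,A_K$ of a simplex with this property have a common point. This point proves (i) for every minimizer.

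**Step 2 (General base).** Apply Step 1 to
$$\psi_n(t)=(1-1/n)\psi(t)+\tfrac1n\ln(1+e^{-t}).$$
Pass to a subsequence along which the weights and the minimizers converge. The two facts give (i) for $\psi$.

**Step 3 (All radii).** For $1\le k\le\lceil4/\eta\rceil$ let
$$m_k=\max\{\epsilon\in(0,D]:R_p(\epsilon)\le k\eta/4\},$$
omitting the indices for which the set is empty. The maxima exist by left-continuity. Apply (i) with $\Lambda=4/\eta$.

Given $\epsilon$, take the least $k\ge1$ with $R_p(\epsilon)\le k\eta/4$. Then $\epsilon\le m_k$ and $k\eta/4\le R_p(\epsilon)+\eta/4$. Therefore
$$C_f(\epsilon)\le C_f(m_k)\le k\eta/2+\eta/2\le2R_p(\epsilon)+\eta.\qquad∎$$

### A.3 Proof of Theorem 2

**Upper bound.** For $1\le j\le k$ let $m_j=\max\{\epsilon:R_p(\epsilon)\le aB^j\}$, omitting empty sets. Apply Theorem 1(i) with $\Lambda=2/a$. If all the sets are empty, take any minimizer of $\psi$.

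If $R_p(\epsilon)>aB^k=1/B$, then $C_f(\epsilon)\le1\le BR_p(\epsilon)$. Otherwise take the least $j\ge1$ with $R_p(\epsilon)\le aB^j$. Then $aB^j\le B\max(R_p(\epsilon),a)$, so
$$C_f(\epsilon)\le2aB^j+a\le3B\max(R_p(\epsilon),a).$$

**Lower bound.** For $1\le j\le k+1$ let $r_j=4^jr$ and $\pi_j=cB^j$, where $6\sum_j\pi_j=1$. Since $B\ge2$, we have $\sum_jB^j\le2/a$, and so $c\ge a/12$.

A pair of level $j$ consists of two points with opposite labels, at distance $2r_j$, with masses $\pi_j$ and $2\pi_j$. Take two pairs of each level, with the labels exchanged between them, so that the classes are balanced. Place distinct pairs at distance greater than $4r_{k+1}$ from each other. They fit in $[0,D]$ when $r$ is small.

The nearest neighbor classifier $p$ is robust at radius $r_j$ on all points of level at least $j$. Hence $R_p(r_j)\le6\sum_{i<j}\pi_i\le12\pi_j/B$. Also $a\le12c\le12\pi_j/B$. It remains to find $j$ with $C_f(r_j/2)\ge\pi_j$.

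If some data point has nonpositive margin, $j=1$ works. Otherwise the two margins in a pair of level $j$ are positive with sum at most $2r_j$. Thus $|f|\le2r_{k+1}$ on the data, and the Lipschitz constraints between distinct pairs are strict.

The $k+1$ intervals $[r_j/2,3r_j/2]$ are disjoint, so one of them contains no hinge. Near this interval the loss is affine and strictly decreasing. Suppose that both margins in a pair of this level are at least $r_j/2$. Then both lie in the interval. Adding a small constant to $f$ on this pair, in favor of the heavier point, strictly decreases the objective and preserves all constraints on the data. The new values extend to an element of $\mathcal F$ by McShane's formula and truncation. This contradicts minimality, so $C_f(r_j/2)\ge\pi_j$. ∎

### A.4 Proof of Theorem 3

**Part (i).** Suppose that $R_p\le G$. If $U<\epsilon\le D$, then $w(U)\ge1/G(\epsilon)$. By (3) with $\Delta=0$,
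$$C_f(\epsilon)\le\mathbb P(V<\epsilon)+\mathbb P(U<\epsilon\le V)\le G(\epsilon)\big(1+\mathbb E\,w(V)\big).$$
For $b>0$, every $t$ in the half-line $\{w>b\}$ satisfies $\mathbb P(V\le t)\le G(\max(t,0)+)<1/b$. Hence $\mathbb P(w(V)>b)\le\min(1,1/b)$. Since $w\le1/a$, integration in $b$ gives $\mathbb E\,w(V)\le1+\ln(1/a)$.

**Part (ii), upper bound.** Let $n=\lceil\log_2(1/a)\rceil\geq16$ and $s=\lfloor\frac12\log_2n\rfloor$. For $1\le j\le n$ put
$$g_j=2^jG(0+),\qquad r_j=\max\{\epsilon\in(0,D]:G(\epsilon)\le g_j\}.$$
Then $g_n\ge1$ and $r_n=D$. For each $\epsilon$, the least $j$ with $\epsilon\le r_j$ has $g_j\le2G(\epsilon)$. It therefore suffices to bound $C_f(r_i)/g_i$ for all $i$. For $i>n-s$ this ratio is at most $2^s\le\sqrt n$.

Let $I=\{1,\dots,n-s\}$ and $\Delta_j=r_{j+s}-r_j$ for $j\in I$. Sort $I$ by nonincreasing $\Delta_j$, and let $\rho(j)$ be the position of $j$ in this order. Define
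$$\beta=\frac{\ln s}{2n},\qquad b_j=e^{\beta\rho(j)},\qquad\ell(t)=\sum_{j\in I}\frac{b_j}{g_j}(r_j-t)_+ .$$
This loss depends only on $G$.

Fix $i\in I$. If $U<r_i$ and $V\ge r_{i+s}$, then $V>U+\Delta_i$ and $w(U)\ge b_i/g_i$. Also $\mathbb P(V<r_{i+s})\le2^sg_i$. Applying (3) with $\Delta=\Delta_i$ gives
$$\frac{C_f(r_i)}{g_i}\le2^s+\sum_{j\in I}\frac{b_j}{b_i}\,\kappa_j,\qquad\text{where }\ \kappa_j=\frac{\mathbb P(V<r_j-\Delta_i)}{g_j}\le1.$$
The indices with $\rho(j)<\rho(i)$ contribute at most $\sum_{h\ge1}e^{-\beta h}\le1/\beta$.

The remaining indices satisfy $\Delta_j\le\Delta_i$ and $b_j/b_i\le\sqrt s$. Split $I$ into at most $\lceil n/s\rceil$ blocks of at most $s$ consecutive integers. Let $j_0$ be the first remaining index in a block. For $j\ge j_0$ in that block,
$$r_j-\Delta_i\le r_{j_0+s}-\Delta_{j_0}=r_{j_0},$$
so $\kappa_j\le2^{j_0-j}$. Each block thus contributes at most $2\sqrt s$. Altogether,
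$$\frac{C_f(r_i)}{g_i}\le\sqrt n+\frac{2n}{\ln s}+2\sqrt s\,\Big\lceil\frac ns\Big\rceil=O\Big(\frac{n}{\ln\ln n}\Big).$$

**Part (ii), lower bound.** The target curve has many small jumps followed by a few large ones.

*Step 1 (The curve).* For $a$ small, put
$$L=\log_2(1/a),\quad s=\lceil\log_2(4L)\rceil,\quad J=\lfloor(L/s-1)/3\rfloor,\quad N=2sJ,\quad n=N+J.$$
Define
$$g_j=2^ja\ \ (1\le j\le N),\qquad g_{N+k}=2^{sk}g_N\ \ (1\le k\le J),\qquad g_{n+1}=1.$$
Since $s(3J+1)\le L$, we have $g_{n+1}\ge2^sg_n$. Let $r_j=2^{j-n-1}D$ for $0\le j\le n+1$. Set $G=g_j$ on $(r_{j-1},r_j]$ and $G=g_1$ on $(0,r_0]$.

Let $\ell$ be $\gamma$-competitive for $G$. We may assume $0<\gamma\le L$. For $1\le j\le n$, put $w_j=-\ell'_-(r_j)$ and $B_j=g_jw_j$.

We have $B_1>0$. Otherwise $\ell$ is constant on $[r_1,\infty)$. For a single positive atom, $f\equiv r_1$ is then a minimizer with $C_f(r_2)=1>\gamma g_2$, although a constant classifier makes no error.

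*Step 2 (Constraints on the slopes).* Let $1\le i\le h\le n$ satisfy $g_{h+1}\ge2^sg_i$. We claim that
$$\sum_{j\in T}B_j\le8\gamma B_i,\qquad\text{where }T=\{1\le j\le n:\ r_h-r_i<r_{j-1}\}.\tag{8}$$
On $\Omega=[0,D]$, consider the distribution with

- a negative atom at $0$, of mass $2\gamma g_i\le g_{h+1}/2$;
- a positive atom at $r_h+r_{j-1}$, of mass $g_j/4$, for each $1\le j\le n$;
- the remaining mass on a positive atom at $r_h+r_n$.

This is well defined because $\sum_{j\le k}g_j/4\le g_k/2$.

Let $p$ be the threshold classifier at $r_h$. At a radius $\epsilon\le r_k$ with $1\le k\le n$, it can fail only on the positive atoms with $j\le k$ and, if $k\ge h+1$, on the negative atom. Their total mass is at most $g_k$. So $R_p\le G$.

A minimizer $f$ therefore has $C_f(r_i)\le\gamma g_i$. This is less than the mass of the negative atom, so $f(0)\le-r_i$. For $j\in T$, the Lipschitz condition gives
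$$f(r_h+r_{j-1})\le r_h+r_{j-1}-r_i<r_j.$$
Replace $f$ by $\min(f+t,D)$. No positive atom loses margin. The right derivative of the objective at $t=0$ is at most
$$2\gamma g_iw_i-\tfrac14\sum_{j\in T}g_jw_j.$$
It must be nonnegative, which proves (8).

*Step 3 (Combining the constraints).* Put $S_k=\sum_{k<j\le n}B_j$. For $N<i\le n$ take $h=i$. Then $T$ contains every index, so $S_0\le8\gamma B_i$. Summing over these $J$ values of $i$ gives
$$0<S_0\le\frac{8\gamma}{J}\,S_N.\tag{9}$$

For $i\le N-s$ take $h=i+s-1$. Then $T$ contains every $j\ge i+s$. Thus, for $k\in\{0,2s,\dots,N-2s\}$, each of the $s$ indices $i\in(k,k+s]$ has $B_i\ge S_{k+2s}/(8\gamma)$. Hence
$$S_k\ge\Big(1+\frac{s}{8\gamma}\Big)S_{k+2s}.$$
Iterate this $J$ times and use (9). For small $a$ we have $J\ge L/(4s)$, so
$$\Big(1+\frac s{8\gamma}\Big)^J\le\frac{8\gamma}J\le32s.$$
Since $\ln(32s)/J\to0$, this gives $s/(8\gamma)\le2\ln(32s)/J$ for small $a$. Therefore
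$$\gamma\ge\frac{L}{64\ln(32s)},$$
which is of order $L/\ln\ln L$. ∎

### A.5 Proof of Theorem 4

We use Lemma 9 of Manurangsi [23]. Under the Small Set Expansion Hypothesis, for every $\delta>0$, it is NP-hard to distinguish two kinds of bipartite graphs with $n$ vertices on each side. The first kind contains a complete bipartite subgraph with $(1/2-\delta)n$ vertices on each side. The second contains none with $\delta n$ vertices on each side.

Take such a graph with $n\ge5$ and $\delta$ rational, and let $\Omega=[-1,1]^n$. Represent the left vertex $i$ by $x_i=e_i$, with label $+1$ and mass $\delta/n$. Represent the right vertex $j$ by $z_j\in\{\pm1\}^n$, with label $-1$ and mass $(1-\delta)/n$, where $(z_j)_i=-1$ exactly when $ij$ is an edge. Then $\|x_i-z_j\|$ equals $\sqrt{n+3}$ for edges and $b=\sqrt{n-1}$ otherwise.

Choose a rational $r$ with $b<3r\le\sqrt{n+3}$. Since $n\ge5$, we have $2r<b$. Put
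$$\epsilon_1=r,\qquad\epsilon_2=2r,\qquad G_1=\delta(1/2+\delta),\qquad G_2=1/2+2\delta.$$

In the first case, let $S\times T$ be the complete subgraph. Draw an open ball around $x_i$, of radius $r$ if $i\in S$ and $b-2r$ otherwise. Draw an open ball around $z_j$, of radius $2r$ if $j\in T$ and $b-r>r$ otherwise. Two radii with opposite labels sum to at most $b$, except on $S\times T$, where they sum to $3r$. So balls with opposite labels are disjoint. Labeling each ball by its center gives $R_p(\epsilon_1)\le G_1$ and $R_p(\epsilon_2)\le G_2$.

In the second case, take any deterministic classifier. If $x_i$ is robust at radius $r$ and $z_j$ is robust at radius $2r$, their distance is at least $3r$, so $ij$ is an edge. One of these two sets of robust points therefore has fewer than $\delta n$ elements. Hence
$$R_p(\epsilon_1)\ge\delta(1-\delta)\qquad\text{or}\qquad R_p(\epsilon_2)\ge(1-\delta)^2.$$
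The ratios of these bounds to $G_1$ and $G_2$ both tend to $2$ as $\delta\to0$. ∎

### A.6 Proof of Theorem 5

Suppose that $\mathcal H$ is defined by difference constraints. The map $M$ of Section A.1 is monotone and commutes with translations, so $M(f,g)\in\mathcal H$ for $f,g\in\mathcal H$. As $M$ is odd, the margin of $M(f,g)$ is $M(U,V)$, where $U=Yf(X)$ and $V=Yg(X)$. If $f$ is a minimizer, then $\mathbb E\,\ell(U)\le\mathbb E\,\ell(M(U,V))$, and Step 4 of Section A.1 gives ratio $2$.

Conversely, suppose that $\mathcal H$ has ratio $c<3$. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique [24, Theorem 18.8]. Let $f$ be such a point, with outer normal $\nu$ normalized by $\sum_x|\nu_x|=1$. Invariance under constants gives $\sum_x\nu_x=0$. It suffices to prove that the support $T$ of $\nu$ has exactly two elements.

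Assume $|T|\ge3$, and choose $x_0\in T$ with $|\nu_{x_0}|\le1/3$. For $x\in T$ put $y_x=\operatorname{sign}\nu_x$ and $t_x=y_xf(x)$. Choose a direction $e$ with $y_xe_x=1$ on $T\setminus\{x_0\}$ and $\langle\nu,e\rangle<0$. The tangent cone at $f$ is a half-space and $e$ is in its interior. So $g=f+\tau e\in\mathcal H$ for small $\tau>0$.

For $\kappa\in(0,1)$, consider the loss with slope
$$w(t)=\kappa^{\#\{z\in T:\ t_z+\tau\le t\}}.$$
For $\tau$ small enough, $w$ is constant near each $t_x$, and
$$w(y_{x_0}g(x_0))=w(t_{x_0}),\qquad w(y_xg(x))\le\kappa\,w(t_x)\quad\text{for }x\in T\setminus\{x_0\}.$$
Give $(x,y_x)$ the mass $|\nu_x|/(Zw(t_x))$, where $Z$ is a normalizing constant. The gradient of the objective at $f$ is $-\nu/Z$, so $f$ is a minimizer over $\mathcal H$. But
$$\mathbb E\,w(Yf(X))=1/Z,\qquad\mathbb E\,w(Yg(X))\le(1/3+\kappa)/Z.$$
Letting $\kappa\to0$ gives $c\ge3$, a contradiction. ∎

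### A.7 Proof of Proposition 1

The margins of all minimizers agree almost surely, hence on the support of $P$ by continuity. Call this common margin $u^*$. By compactness of $\mathcal F$, every minimizing sequence has a subsequence that converges uniformly to a minimizer. So there is $\delta>0$ such that an excess loss at most $\delta$ implies $|u_f-u^*|\le t$ on the support of $P$. Then $C_f(\epsilon-t)\le\mathbb P(u^*(X,Y)<\epsilon)$, and (2) applies. ∎

### A.8 Proof of Proposition 2

Start with $A=0$ and $\sigma_1=\dots=\sigma_K=0$. In round $i$, let $f^i$ minimize the sum of hinges with weights $\lambda_k=e^{\eta\sigma_k}/G_k$. Put
$$z_k=\frac{C_{f^i}(m_k)}{2G_k},\qquad\alpha_i=\frac1{\max(1,z_1,\dots,z_K)}.$$
Add $\alpha_iz_k$ to each $\sigma_k$, and add $\alpha_i$ to $A$. Stop when $A\ge\eta^{-2}\ln K$.

Let $\Phi=\sum_ke^{\eta\sigma_k}$. By (5), $\sum_ke^{\eta\sigma_k}z_k\le\Phi$ before each update. Since $e^{\eta x}\le1+(\eta+\eta^2)x$ on $[0,1]$, round $i$ multiplies $\Phi$ by at most $1+(\eta+\eta^2)\alpha_i$. Hence, at all times,
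$$\sigma_k\le\eta^{-1}\ln K+(1+\eta)A.$$
Each round increases $A$ or some $\sigma_k$ by exactly $1$, and $A\le\eta^{-2}\ln K+1$. So there are $O(\eta^{-2}K\ln K)$ rounds. At the end, $\sigma_k\le(1+2\eta)A$.

Call a set $Q$ of rounds a majority if $\sum_{i\in Q}\alpha_i>A/2$. Define the weighted median
$$u=\max_{Q\text{ majority}}\ \min_{i\in Q}u_{f^i}.$$
It is 1-Lipschitz in $x$. Any two majorities intersect, so $u(x,k)+u(x,j)\le0$ for $k\ne j$. Thus $u\in\mathcal M$, and $f_k=u(\cdot,k)$ defines $f\in\mathcal F$ with $u_f\ge u$.

If $u(x,y)<m_k$, the rounds with $u_{f^i}(x,y)<m_k$ have total weight at least $A/2$. Markov's inequality gives
$$C_f(m_k)\le\frac2A\sum_i\alpha_iC_{f^i}(m_k)=\frac{4G_k\sigma_k}{A}\le4(1+2\eta)G_k.\qquad∎$$
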